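# A Sharp Limit on Slow Random Sampling for Identifying Descriptor Systems with Uncertain Probing Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential interpolations of a stable descriptor system can be estimated from samples taken far below the Nyquist rate, provided that the input generator is known exactly. This paper determines how slow the sampling can be when the generator frequencies are known only within a tolerance. The input is a multisine, the noise is white and Gaussian, and the sampling instants are independent, the $k$-th being spread over an interval whose position and length are of order $e^{\gamma k}$. A threshold $\gamma^*$, independent of the tolerance, is derived from the mutual information between the generator phases and one output sample. For $\gamma<\gamma^*$ and almost every frequency vector, least squares attains an asymptotic accuracy arbitrarily close to that with known frequencies. For $\gamma>\gamma^*$, some interpolations cannot be estimated consistently by any method. Apart from finitely many values of $\gamma$, those that remain estimable are determined exactly. For a mass-damper-spring model, the same threshold is shown to be sharp for the physical parameters.

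## I. Introduction

The system matrices of many physical and networked systems depend on unknown parameters through a linear fractional transformation (LFT). Their outputs can often be measured only rarely and irregularly, so it is important to know how few samples identification needs.

Zhou [1] drives an LFT structured descriptor system by an autonomous input generating system (IGS). The steady-state response is shown there to be linear in some right tangential interpolations of the transfer function matrix (TFM), which leads to a two-step estimate free of the Nyquist restriction. Recovery of parameters from such interpolations is studied further in [2]. For black-box models, identification from multisine inputs and irregular samples is treated in [3], [4].

These methods use the exact phase of the input at each sampling instant. However, a frequency error $\delta$ produces a phase error $\delta t$, and slow sampling makes $t$ large. The frequencies must then be learned from the same sparse record as the plant. This raises the question of this paper: *how slow can the sampling be if the IGS is not exactly known?*

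Logarithmically many samples are known to locate frequencies to high precision [5], [6], but those results give orders of magnitude rather than a threshold. Jin, Kim and Rao [7] obtain a sharp constant for sparse support recovery through an analogy with multiple-access channels. Their dictionary is finite and can be freely designed. Here it is a continuum of sinusoids, and a wrong frequency vector can reproduce an integer combination of the true phases for a long time.

For bounded multisines, Gaussian noise and independent instants of exponential growth, this paper finds the exact limit on the growth rate. It also determines which interpolations survive beyond the limit, except at finitely many rates. The negative result is strong: after averaging over an arbitrarily small frequency tolerance, different plants give infinite records with mutually absolutely continuous laws. To our knowledge, these results are new even for one sinusoid.

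Several ideas are borrowed. Balancing expansion against information underlies the data-rate theorems [8]. Subspaces of linear combinations appear when several users share a linear code [9], and submodularity is used to select decodable users in [10]. The negative result is a form of channel resolvability [11], and its proof follows the true trajectory in the manner of [12]. Other sharp transitions for infinite Gaussian records are given in [13].

Section II states the problem, and Section III gives the threshold. Section IV describes the estimates. Section V establishes their properties and the matching impossibility result. An example and conclusions follow in Sections VI and VII. Appendix I contains the general proofs, and Appendix II treats a single-output case.

The following notation is used. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|a|$ is the largest absolute entry of an integer vector. Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and its subtori use the uniform probability measure. A subspace of $\mathbb R^d$ is *rational* if it is spanned by integer vectors. A vector $\nu$ is *nonresonant* if $a^T\nu\ne0$ for all nonzero $a\in\mathbb Z^d$, which holds for almost every $\nu$. Two laws are *equivalent* if they have the same null sets. "With probability one" is abbreviated to w.p.1.

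## II. Problem Formulation and Preliminaries

Consider the plant of [1],
$$E\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,\qquad\theta\in\Theta,$$
with TFM
$$H(s,\theta)=G_{yu}(s)+G_{yv}(s)P(\theta)[I-G_{zv}(s)P(\theta)]^{-1}G_{zu}(s).$$
The four TFMs on the right and the linear map $P$ are known. The IGS has simple eigenvalues $\pm j\omega_1,\dots,\pm j\omega_m$ and produces
$$u(t)=\operatorname{Re}\sum_{i=1}^m u_ie^{j\omega_it},\qquad\omega_i=a_i^T\nu .\tag{1}$$
The complex vectors $u_i$ and the vectors $a_i\in\mathbb Z^d$ are known, while the vector $\nu\in\mathbb R^d$ of base frequencies is not. The case $d=1$ describes a periodic generator with an uncertain clock. The case in which $a_1,\dots,a_m$ is the standard basis describes separate oscillators.

The following assumptions hold throughout.

**Assumption 1.** The plant is regular, well-posed and stable for every $\theta\in\Theta$.

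**Assumption 2.** The $a_i$ span $\mathbb R^d$. The vector $\nu$ lies in a known compact box $\mathcal N$ with nonempty interior. The intervals $a_i^T\mathcal N$ are pairwise disjoint subsets of $(0,\infty)$.

By [1, Section III], the sample at time $t_k>0$ is
$$y_k=F(\nu t_k,h)+y_{\rm tr}(t_k)+w_k,\qquad F(\phi,h)=\operatorname{Re}\sum_{i=1}^m h_ie^{ja_i^T\phi}.\tag{2}$$
Here $h_i=H(j\omega_i,\theta)u_i$ are the tangential interpolations, $h=[h_1\ \cdots\ h_m]$, the transient $y_{\rm tr}$ decays exponentially, and $w_k$ is noise.

**Assumption 3.** The instants $t_k$ are independent random variables and are recorded exactly. There are $\gamma,c_1,c_2,c_3>0$ such that
$$c_1e^{\gamma k}\le t_k\le c_2e^{\gamma k},\qquad|\mathbb E\,e^{jxt_k}|\le\frac{c_3e^{-\gamma k}}{|x|}\quad(x\neq0).\tag{3}$$

For example, $t_k$ may be uniform on $[T_0e^{\gamma(k-1)},T_0e^{\gamma k})$. The number of samples up to time $T$ is $\gamma^{-1}\ln T+O(1)$, so a larger $\gamma$ means slower sampling.

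**Assumption 4.** The $w_k$ are independent of each other and of the instants. They are zero-mean Gaussian with a common, known, positive definite covariance. The output is scaled so that this covariance is $I$.

**Assumption 5.** Every $h_i$ is nonzero, and $h$ lies in a known closed ball $\mathcal H$ centered at the origin.

In the nonparametric step, $h$ is a free unknown. An estimator is a sequence of measurable functions of $(t_k,y_k)_{k\le N}$. It is consistent if it converges in probability to the true value.

**Definition 1.** The interpolation $h_i$ is *estimable* at $h$ if one estimator is consistent for $h_i'$ for every $h'$ in a neighborhood of $h$ in $\mathcal H$ and, for each such $h'$, for almost every $\nu\in\mathcal N$.

Two standard facts are needed [14, Section 4.3]. The first is a case of Kakutani's theorem.

**Lemma 1.**

(a) Adding a square-summable deterministic sequence to a sequence of independent standard Gaussian vectors gives an equivalent law.

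(b) Let $\mathsf P,\mathsf Q$ be laws of an infinite sequence, whose restrictions to the first $N$ terms have a positive finite density ratio $M_N=d\mathsf P_N/d\mathsf Q_N$. Then $M_N\to M_\infty\in[0,\infty]$ w.p.1 under both laws, and for every event $\mathcal E$,
$$\mathsf P(\mathcal E)=\int_{\mathcal E}M_\infty\,d\mathsf Q+\mathsf P(\mathcal E\cap\{M_\infty=\infty\}).$$

## III. Output Information and the Sampling Threshold

Let $\rho$ be the standard Gaussian density, and put $p(y|\phi,h)=\rho(y-F(\phi,h))$.

For a rational subspace $V$, the image of $V^\perp$ in $\mathbb T^d$ is a subtorus. Let $\mathcal M_V$ average a function of $\phi$ over shifts by this subtorus. It retains exactly the Fourier modes with index in $V$, so $\mathcal M_V\mathcal M_W=\mathcal M_{V\cap W}$.

The function $p_V=\mathcal M_Vp$ is the density of a sample when only the phases $a^T\phi$, $a\in V\cap\mathbb Z^d$, are known. In particular, $p_{\mathbb R^d}=p$, and $p_0$ does not depend on $\phi$. Define
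$$\mathcal I(V)=\iint p\,\ln\frac{p_V}{p_0}\,dy\,d\phi,\qquad g_\gamma(V)=\mathcal I(V)-\gamma\dim V.\tag{4}$$

The first quantity is the mutual information between those phases and one sample. The second subtracts the cost of tracking them, since a phase error grows by a factor of about $e^\gamma$ per sample in each direction.

Call $\gamma$ *critical* if $g_\gamma$ has more than one maximizer among rational subspaces, and set
$$\boxed{\ \gamma^*=\inf_{V\ne\mathbb R^d}\frac{\mathcal I(\mathbb R^d)-\mathcal I(V)}{d-\dim V}\ }\tag{5}$$
where $V$ ranges over rational subspaces. These objects depend on $h$, but not on $\mathcal N$. Let $\mathcal V_q$ be the finite family of subspaces spanned by integer vectors with $|a|\le q$.

**Lemma 2.**

(a) There is an integer $q_0$, depending only on $\gamma$, $\mathcal H$ and the $a_i$, such that $g_\gamma$ attains its maximum in $\mathcal V_{q_0}$. Outside $\mathcal V_{q_0}$, it is at least $\gamma/2$ below the maximum.

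(b) There are at most $d$ critical values. At other values, the unique maximizer $V_\gamma$ is locally constant in $(\gamma,h)$. It is nonincreasing in $\gamma$ under inclusion.

(c) The threshold satisfies $0<\gamma^*<\infty$. The space $\mathbb R^d$ is the unique maximizer for $\gamma<\gamma^*$, and is not a maximizer for $\gamma>\gamma^*$.

The main result can now be stated. Proofs of Lemma 2 and Theorem 1 are in Appendix I.

**Theorem 1.** Let Assumptions 1–5 hold. If $\gamma<\gamma^*$, every $h_i$ is estimable. If $\gamma>\gamma^*$, at least one is not. For every noncritical $\gamma$,
$$h_i\text{ is estimable}\iff a_i\in V_\gamma .$$

For a periodic generator, the only subspaces are $0$ and $\mathbb R$. All interpolations are then lost together, once $\gamma$ exceeds the mutual information between the generator phase and one sample.

With separate oscillators, they can be lost in stages. Consider one output, and for $S\subset\{1,\dots,m\}$ define
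$$J(S)=\operatorname{Ent}\Big(w+\sum_{i\in S}|h_i|\cos\phi_i\Big)-\operatorname{Ent}(w),\qquad\operatorname{snr}(S)=\frac12\sum_{i\in S}|h_i|^2.$$
Here Ent is differential entropy, $w$ is standard Gaussian, the $\phi_i$ are uniform, and these variables are independent.

**Corollary 1.** For one output and separate oscillators,
$$\gamma^*=\min_{S\ne\emptyset}\frac{J(S)}{|S|},\qquad 1+\frac{\pi}{4e}\operatorname{snr}(S)\le e^{2J(S)}\le1+\operatorname{snr}(S).\tag{6}$$
For noncritical $\gamma$, the indices of the nonestimable interpolations form the unique minimizer of $J(S)-\gamma|S|$.

The proof is in Appendix II. The first formula has the form of the constant in [7], with the entropy of sinusoids replacing that of Gaussian codewords.

As an illustration, take two tones with signal-to-noise ratios 1 and 100. The bounds in (6) show that only the stronger one is estimable for $1.42<e^\gamma<3.88$.

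## IV. Parametric and Nonparametric Estimation

The limit of Theorem 1 is attained by placing a frequency estimation step before the two steps of [1]. Choose a finite family $\mathcal V$ of rational subspaces and a number $\eta\in(0,1)$. Put $N'=\lfloor(1-\eta)N\rfloor$.

- **Frequency estimation.** Let $(\hat V,\hat h,\hat\nu)$ maximize
$$\sum_{k=1}^N\ln p_U(y_k|\nu't_k,h')-\gamma N\dim U\tag{7}$$
over $(U,h',\nu')\in\mathcal V\times\mathcal H\times\mathcal N$. Set $\hat\omega_i=a_i^T\hat\nu$.

- **Nonparametric estimation.** Compute
$$\tilde h_i=\frac2{N'}\sum_{k=1}^{N'}y_ke^{-j\hat\omega_it_k}.\tag{8}$$
When $\gamma<\gamma^*$, use instead the linear least squares estimate
$$\check h=\arg\min_{h'}\sum_{k=1}^{N'}\|y_k-F(\hat\nu t_k,h')\|^2.\tag{9}$$

- **Parametric estimation.** When $\gamma<\gamma^*$, set $\hat\theta=\Phi(\check h,\hat\nu)$. Here $\Phi$ is a map that recovers parameters from interpolations, such as the parametric step of [1] under its rank conditions.

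Criterion (7) is of minimum description length type [15]. The choice $\mathcal V=\mathcal V_{q_0}$ requires no knowledge of $h$ beyond $\mathcal H$. Below the threshold, $\mathcal V=\{\mathbb R^d\}$ suffices, and (7) becomes ordinary nonlinear least squares. The last $N-N'$ samples serve only to fix the frequencies.

## V. Properties and Limits of Estimation

The first result describes the estimates of Section IV. All results of this section are proved in Appendix I.

**Theorem 2.** Let $\nu$ be nonresonant, let $\gamma$ be noncritical, and suppose $V_\gamma\in\mathcal V$.

(a) For every $i$ with $a_i\in V_\gamma$, w.p.1,
$$\limsup_{N\to\infty}\frac1N\ln|\hat\omega_i-\omega_i|\le-\gamma,\qquad\tilde h_i\to h_i.\tag{10}$$
Moreover, $\sqrt N(\tilde h_i-h_i)$ is bounded in probability.

(b) Suppose $\gamma<\gamma^*$, and let $h^\circ$ be the estimate (9) computed with the true $\nu$. Then w.p.1,
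$$\|\check h-h^\circ\|\le e^{-\gamma\eta N+o(N)}.$$
The real and imaginary parts of $\sqrt{N'}(\check h-h)$ converge jointly in law to a zero-mean Gaussian vector with covariance $2I$. If $\Phi$ is Lipschitz near $(h,\nu)$, the same exponential bound holds for $\|\hat\theta-\Phi(h^\circ,\nu)\|$.

Below the threshold, not knowing the frequencies therefore costs only a factor $1/(1-\eta)$ in asymptotic covariance, with $\eta$ arbitrarily small.

To describe what happens above it, let $h^\psi$ have columns $h_ie^{ja_i^T\psi}$. Then $F(\phi,h^\psi)=F(\phi+\psi,h)$.

**Theorem 3.** There is a Lebesgue null set $\mathcal Z\subset\mathbb R^d$, depending only on $d$, with the following property. Let $\nu_0\notin\mathcal Z$ be interior to $\mathcal N$, and let $V\ne\mathbb R^d$ maximize $g_{\gamma'}$ for some $0<\gamma'<\gamma$. Put $\mathcal S=\mathcal N\cap(\nu_0+V^\perp)$.

Take any probability measure $\mu$ with bounded density on $\mathcal S$, and any Borel map $\psi:\mathcal S\to V^\perp$. Define two laws of the infinite record $(t_k,y_k)_{k\ge1}$, with the instants distributed as in Assumption 3.

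- Under $\mathsf P$, the vector $\nu$ is drawn once from $\mu$, and the outputs follow (2) with interpolations $h^{\psi(\nu)}$.
- Under $\mathsf Q$, the outputs are conditionally independent given the instants, with densities $p_V(\cdot|\nu_0t_k,h)$.

Then $\mathsf P$ and $\mathsf Q$ are equivalent.

The law $\mathsf Q$ depends on neither $\mu$ nor $\psi$. It describes a generator whose phases along $V^\perp$ are drawn afresh at each sample. All the laws $\mathsf P$ are thus equivalent to one another, however small the support of $\mu$.

**Corollary 2.** In the setting of Theorem 3, let $\vartheta_1,\vartheta_2$ be continuous maps from a nonempty relatively open subset of $\mathcal S$ into $\Theta$. Suppose that the plant $\vartheta_l(\nu)$ has interpolations $h^{\psi_l(\nu)}$ at $\nu$, with $\psi_l$ Borel and $V^\perp$-valued. Unless the two maps equal the same constant, no estimator of $\theta$ is consistent at $(\vartheta_l(\nu),\nu)$ for both $l$ and almost every $\nu$ in that subset.

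Independence of the instants matters here. Suppose $\alpha\cos(\omega t+\psi)$ is sampled in noise at pairs of instants $t_k,2t_k$, with $t_k$ as in (3). The average of $y(t_k)^2y(2t_k)$ tends to $\frac14\alpha^3\cos\psi$ for every $\gamma$. This is the familiar closure-phase identity, and it shows that deliberately linked instants can retain phase information beyond the threshold.

## VI. A Numerical Example

Take the mass-damper-spring system of [1],
$$H(s,\theta)=\frac{100}{\theta_1s^2+\theta_2s+\theta_3},\qquad u(t)=0.5\cos\omega_1t+\cos\omega_2t.$$
The nominal parameter is $\theta=(1,7,25)$, and the noise standard deviation is $0.25$. The frequencies come from separate oscillators near $(3,4.5)$ rad/s. In this section the output is kept in physical units.

The two signal-to-noise ratios are approximately 28.69 and 78.83. Evaluating (6) gives
$$2.37<e^{\gamma^*}<3.23 .$$

For $\gamma<\gamma^*$, Theorem 2 applies whenever $\omega_1/\omega_2$ is irrational. The linear equations
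$$100u_i/h_i=\theta_3-\theta_1\omega_i^2+j\theta_2\omega_i,\qquad i=1,2,$$
determine $\theta$ smoothly. Hence one random sample in each interval $[2^{k-1}T_0,2^kT_0)$ suffices for consistent parameter estimation.

For $\gamma>\gamma^*$, choose $\nu_0\notin\mathcal Z$ close to $(3,4.5)$, and let $h$ belong to the nominal plant at $\nu_0$. By continuity of (6), $\gamma$ still exceeds the threshold. A noncritical $\gamma'$ between them gives a proper coordinate subspace $V$, as shown in Appendix II. For $\nu$ near $\nu_0$, keep $\theta_2=7$ and solve
$$\theta_3-\theta_1\omega_i^2=\sqrt{|100u_i/h_i|^2-\theta_2^2\omega_i^2},\qquad i=1,2.\tag{11}$$

This defines a smooth map $\vartheta(\nu)$ through the nominal plant. It preserves both moduli $|h_i|$, and preserves $h_i$ itself when $\omega_i$ is unchanged. It is not constant on $\mathcal S$, because $|25-\omega^2+7j\omega|^2=625-\omega^2+\omega^4$ is strictly increasing for $\omega>1$. By Corollary 2, no estimator of $\theta$ is consistent at all nearby pairs $(\theta,\nu)$ with irrational frequency ratio. So $\gamma^*$ is also the exact threshold for the physical parameters.

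The ambiguity need not shrink with the tolerance. For $e^\gamma>3.42$, the bounds in (6) give $V_\gamma=0$. Solving (11) with $\theta_2=6.9$ gives a second family, near $\theta=(0.82,6.9,23.8)$. With one random sample in each interval $[4^{k-1}T_0,4^kT_0)$, no test separates the two families with vanishing error, although their masses differ by about 18 percent.

## VII. Conclusions

For bounded multisines, Gaussian noise and independent random instants of exponential growth, any positive frequency tolerance imposes the sharp limit (5) on slow sampling. Below it, the uncertainty has an arbitrarily small asymptotic cost. Above it, interpolations are lost in at most $d$ stages, determined by maximizing (4).

The behavior at the critical rates is not settled here, nor is the efficient solution of the nonconvex problem (7). Generators with Jordan blocks or right half-plane eigenvalues, which [1] also considers, have unbounded signal-to-noise ratios and need a separate analysis.

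## Appendix I. Proofs of the Technical Results

Given the instants, the transient is square-summable. By Lemma 1(a), removing it gives an equivalent law, both for fixed $(h,\nu)$ and for mixtures. It is therefore set to zero when proving almost sure statements and equivalence.

Constants $K$ may change between occurrences. They do not depend on $k,n,N$, on the competing values $(h',\nu')$, or on the cutoff $q$. Constants $K_q$ may depend on $q$.

Let $h$ range over a bounded set. For every rational $V$ and every partial derivative $\partial$ of order $r$ in $(\phi,h)$,
$$e^{-K(1+\|y\|)}\le\frac{p_V}{\rho(y)}\le e^{K(1+\|y\|)},\qquad|\partial p_V|\le K(r)(1+\|y\|)^rp_V.\tag{A1}$$
These bounds hold for $p=\rho(y)\exp(y^TF-\|F\|^2/2)$ and are preserved by averaging. Their constants are thus independent of $V$.

**Proof of Lemma 2.** (a) Let $V'\in\mathcal V_q$ be spanned by the integer vectors of $V$ with $|a|\le q$. The difference $p_V-p_{V'}$ contains only modes with $|a|>q$. By (A1), its modulus is at most $Kq^{-1}\rho(y)e^{K\|y\|}$. Bounding relative entropy by the chi-square divergence gives
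$$\mathcal I(V)-\mathcal I(V')=\iint p_V\ln\frac{p_V}{p_{V'}}\le\iint\frac{(p_V-p_{V'})^2}{p_{V'}}\le\frac K{q^2},$$
uniformly in $V$ and $h\in\mathcal H$. Choose $q=q_0$ with $K/q_0^2\le\gamma/2$. If $V\notin\mathcal V_{q_0}$, then $\dim V'<\dim V$, so $g_\gamma(V')\ge g_\gamma(V)+\gamma/2$.

(b) Jensen's inequality gives
$$\begin{aligned}\mathcal I(V)+\mathcal I(W)-\mathcal I(V+W)-\mathcal I(V\cap W)&=\iint p_{V+W}\ln\frac{p_Vp_W}{p_{V+W}\,p_{V\cap W}}\\&\le\ln\iint\frac{p_Vp_W}{p_{V\cap W}}=0 .\end{aligned}$$
The first equality holds because the logarithm is invariant under $(V+W)^\perp$. The last holds because $p_V/p_{V\cap W}$ is invariant under $V^\perp$ and $\mathcal M_Vp_W=p_{V\cap W}$.

Let $V$ maximize $g_\gamma$ and $W$ maximize $g_{\gamma'}$, with $\gamma'\ge\gamma$. The inequality above yields
$$g_\gamma(V+W)+g_{\gamma'}(V\cap W)\ge g_\gamma(V)+g_{\gamma'}(W)+(\gamma'-\gamma)\big(\dim W-\dim(V\cap W)\big).$$
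If $\gamma'>\gamma$, this forces $W\subset V$. If $\gamma'=\gamma$, it shows that $V+W$ is a maximizer.

The function $\gamma\mapsto\max g_\gamma$ is the upper envelope of $d+1$ lines, one for each dimension, so it has at most $d$ corners. Away from them all maximizers have the same dimension, which forces $V=V+W=W$. Local constancy follows from (a) and the continuity in $h$ of the finitely many relevant $\mathcal I(V)$.

(c) Let two densities $f_1,f_2$ have second moments at most $K$. By the Cauchy–Schwarz inequality, the squared distance between their means is at most $4K\int(\sqrt{f_1}-\sqrt{f_2})^2$, and hence at most $4K\int f_1\ln(f_1/f_2)$. Therefore, for some $c>0$ independent of $V$,
$$\mathcal I(\mathbb R^d)-\mathcal I(V)\ge c\int\|F-\mathcal M_VF\|^2d\phi=\frac c2\sum_{a_i\notin V}\|h_i\|^2 .$$
A proper subspace misses some $a_i$, so $\gamma^*>0$. The other assertions follow from (A1) and (5). ◇

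The next two lemmas describe how a wrong frequency vector can imitate the true one. Let the data be generated by $(h,\nu)$, with $\nu$ nonresonant, and abbreviate
$$p_{W,k}=p_W(y_k|\nu t_k,h).$$

Given $\nu'$, call $a\in\mathbb Z^d$ *$(q,k)$-matched* if $|a|\le q$ and some $b\in\mathbb Z^d$ with $|b|\le q$ satisfies
$$|a^T\nu-b^T\nu'|\le q^2e^{-\gamma k}.\tag{A2}$$
Such a $b$ is called a partner of $a$. Let $W_k^q(\nu')$ be the span of the matched vectors.

For a smooth function $f(\phi,\phi')$ on $\mathbb T^{2d}$ with Fourier coefficients $f_{a,b}$, put
$$\|f\|_*=\sum_{a,b}(1+|a|+|b|)^2|f_{a,b}|.$$
The operator $\mathcal M_W$ acts on its first argument.

**Lemma 3.** If $W$ is rational and contains $W_k^q(\nu')$, then
$$|\mathbb E(f-\mathcal M_Wf)(\nu t_k,\nu't_k)|\le K\|f\|_*q^{-2}.\tag{A3}$$
In particular, uniformly in such $W$, in rational $U$ and in bounded $h'$,
$$\mathbb E\,\frac{p_U(y_k|\nu't_k,h')}{p_{W,k}}\le1+Kq^{-2}.\tag{A4}$$

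*Proof.* Only modes with $a\notin W$ occur in $f-\mathcal M_Wf$. If $|a|,|b|\le q$, then $a$ is not matched, and (3) bounds the expectation of the mode by $c_3q^{-2}$. For all other modes, $1\le(1+|a|+|b|)^2q^{-2}$. This proves (A3).

For (A4), take
$$f(\phi,\phi')=\int\frac{p_U(y|\phi',h')}{p_W(y|\phi,h)}\,p(y|\phi,h)\,dy.\tag{A5}$$
By (A1), its derivatives up to order $2d+3$ are uniformly bounded, so $\|f\|_*\le K$. Averaging replaces the last factor by $p_W$, so $\mathcal M_Wf=1$. ◇

Now fix $q$, a rational subspace $V_0$, and a bounded Borel subset of $\nu+V_0^\perp$. Volumes refer to Lebesgue measure on this affine space. The *profile of length $n$* of a point $\nu'$ in the subset is the sequence
$$W_k=V_0+W_k^q(\nu'),\qquad k=1,\dots,n.$$

**Lemma 4.**

(a) Profiles are nonincreasing, and there are at most $K_q(n+1)^d$ of length $n$.

(b) The points with a given profile have volume at most
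$$K_q\exp\Big(-\gamma\sum_{k\le n}(\dim W_k-\dim V_0)\Big).$$

(c) For each fixed rational $V$, w.p.1 and uniformly over profiles,
$$\sum_{k\le n}\ln\frac{p_{W_k,k}}{p_{V,k}}=\sum_{k\le n}[\mathcal I(W_k)-\mathcal I(V)]+o(n).$$

*Proof.* (a) Condition (A2) becomes stricter as $k$ grows. A profile thus changes at most $d$ times, and its terms belong to a finite family independent of $n$.

(b) Put $d_k=\dim W_k-\dim V_0$. Let $k_0$ be a constant chosen below. The case $n<k_0$ is absorbed in $K_q$. Otherwise put $r=d_{k_0}$, and for $l=1,\dots,r$ let $k_l\ge k_0$ be the last $k\le n$ with $d_k\ge l$.

For any $\nu'$ with this profile, we can successively choose $(q,k_l)$-matched vectors $\alpha_l$ that are independent modulo $V_0$. Let $\beta_l$ be their partners. Only finitely many such tuples exist.

The $\beta_l$ are also independent modulo $V_0$ if $k_0$ is large. Otherwise $v=\sum z_l\beta_l\in V_0$ for some integers $z_l$, not all zero, which we fix for each tuple. Since $v^T\nu'=v^T\nu$, condition (A2) gives
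$$\Big|\Big(\sum_lz_l\alpha_l-v\Big)^T\nu\Big|\le q^2e^{-\gamma k_0}\sum_l|z_l| .$$
The integer vector on the left is nonzero, and $\nu$ is nonresonant. For a large $k_0$, depending only on $q,\nu,V_0$, this inequality therefore fails for every one of the finitely many tuples.

Thus $\nu'$ lies in one of finitely many intersections of $r$ slabs with independent normals. Within the bounded set, each has volume at most $K_q\prod_le^{-\gamma k_l}$. Finally,
$$\sum_lk_l=\sum_{k\le n}\min(d_k,r)\ge\sum_{k\le n}d_k-dk_0 .$$

(c) By (3), the law of $\nu t_k$ modulo $2\pi$ converges to the uniform law. For every continuous $\zeta$ with $|\zeta(y,\phi)|\le K(1+\|y\|)$, the strong law for independent variables with bounded variances gives
$$\sum_{k\le n}\zeta(y_k,\nu t_k)=n\iint\zeta\,p+o(n)\quad\text{w.p.1}.\tag{A6}$$
Taking differences shows that the error is $o(n)$ uniformly over all subintervals of $[1,n]$. Apply this to the finitely many functions $\ln(p_W/p_V)$, on the at most $d+1$ constant pieces of a profile. ◇

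**Proof of Theorem 2.** Write $V=V_\gamma$. Fix $i$ with $a_i\in V$, and fix $\varepsilon\in(0,1/2)$. Let $\mathcal H^+$ and $\mathcal N^+$ be compact neighborhoods of $\mathcal H$ and $\mathcal N$, with the frequency intervals still disjoint and positive. Define
$$\mathcal B_N=\{\nu'\in\mathcal N^+:|a_i^T(\nu'-\nu)|\ge e^{-\gamma(1-2\varepsilon)N}\},$$
$$R_N(U,h',\nu')=\prod_{k\le N}\frac{p_U(y_k|\nu't_k,h')}{p_{V,k}} .$$
We first show that for some $c>0$, w.p.1 and for all large $N$,
$$\sum_{U\in\mathcal V}\int_{\mathcal H^+\times\mathcal B_N}R_N\,dh'\,d\nu'\le e^{-\gamma N\dim V-cN}.\tag{A7}$$

*Step 1: a test for the $i$-th tone.* Put
$$\zeta(y,\phi)=y^T\operatorname{Re}(h_ie^{ja_i^T\phi}),\qquad\zeta_k=\zeta(y_k,\nu t_k).$$
This function is invariant under $V^\perp$, and $\iint\zeta p=\|h_i\|^2/2$.

Insert the factor $e^{\lambda\zeta}$, with $0<\lambda\le1$, into (A5) with $W=V$. The resulting $f$ still satisfies $\|f\|_*\le K$, and
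$$\mathcal M_Vf=\int p_U(y|\phi',h')e^{\lambda\zeta(y,\phi)}dy\le1+\lambda\,(\mathcal M_UF)(\phi',h')^T\operatorname{Re}(h_ie^{ja_i^T\phi})+K\lambda^2 .$$

At $(\nu t_k,\nu't_k)$, the middle term is a sum of sinusoids in $t_k$ with frequencies $a_l^T\nu'\pm\omega_i$. For $\nu'\in\mathcal B_N$ and large $N$, all of them have modulus at least $e^{-\gamma(1-2\varepsilon)N}$. If $k>(1-\varepsilon)N$, the expectation of this term is therefore $O(e^{-\gamma\varepsilon N})$, by (3).

Fix $\lambda$ so small that $K\lambda^2\le\tau:=\lambda\|h_i\|^2/4$. For these $\nu'$ and $k$, whenever $W_k^q(\nu')=V$, inequality (A3) gives
$$\mathbb E\Big[\frac{p_U(y_k|\nu't_k,h')}{p_{V,k}}e^{\lambda\zeta_k}\Big]\le e^{\tau+Kq^{-2}+o(1)},\tag{A8}$$
with the $o(1)$ uniform as $N\to\infty$.

*Step 2: summation over profiles.* By Lemma 2(a) and uniqueness of the maximizer,
$$\delta=\min\Big\{\tau,\ \inf_{W\ne V}[g_\gamma(V)-g_\gamma(W)]\Big\}>0 .$$
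Choose $q$ so that $Kq^{-2}\le\delta\varepsilon/4$ in (A4) and (A8). Partition $\mathcal B_N$ by profiles of length $N$, with $V_0=0$.

For one profile, let $L$ be the set of $k\in((1-\varepsilon)N,N]$ with $W_k=V$. It is an interval, because the profile is nonincreasing. Factor $R_N=XY$, where
$$X=\prod_{k\le N}\frac{p_U(y_k|\nu't_k,h')}{p_{W_k,k}}\prod_{k\in L}e^{\lambda\zeta_k},\qquad Y=\prod_{k\le N}\frac{p_{W_k,k}}{p_{V,k}}\prod_{k\in L}e^{-\lambda\zeta_k}.$$

Independence, (A4), (A8) and Lemma 4(b) bound the expected integral of $X$ over this class by
$$K_q\exp\Big(-\gamma\sum_k\dim W_k+\tau|L|+\delta\varepsilon N/4+o(N)\Big).$$
There are polynomially many classes. By Markov's inequality and the Borel–Cantelli lemma, w.p.1 all the integrals eventually obey these bounds multiplied by $e^{\delta\varepsilon N/4}$.

The factor $Y$ is constant on each class. Lemma 4(c) and (A6) give
$$\ln Y=\sum_k[\mathcal I(W_k)-\mathcal I(V)]-2\tau|L|+o(N).$$
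The logarithm of the integral of $R_N$ over the class is thus at most
$$-\gamma N\dim V+\sum_k[g_\gamma(W_k)-g_\gamma(V)]-\tau|L|+\delta\varepsilon N/2+o(N).$$
Each $k>(1-\varepsilon)N$ contributes at most $-\delta$, either through $W_k\ne V$ or through $k\in L$. The other terms of the sum are nonpositive. Summing over classes and over $U$ proves (A7) with $c=\delta\varepsilon/3$.

*Step 3: the maximizer.* Suppose $\hat\nu\in\mathcal B_N$. Since $(V,h,\nu)$ competes in (7),
$$R_N(\hat V,\hat h,\hat\nu)\ge e^{\gamma N(\dim\hat V-\dim V)}.$$
Consider the points with $\|h'-\hat h\|\le1/N$ and $\nu'=\hat\nu+v_1+v_2$, where
$$v_1\in\hat V,\quad\|v_1\|\le e^{-\gamma N}/N,\qquad v_2\in\hat V^\perp,\quad\|v_2\|\le1/N .$$
The density $p_{\hat V}$ is unaffected by $v_2$. By (A1) and (3), $\ln R_N(\hat V,\cdot,\cdot)$ varies on this set by at most $KN^{-1}\sum_{k\le N}(1+\|y_k\|)$, which is bounded w.p.1.

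For large $N$, the set lies in $\mathcal H^+\times\mathcal N^+$ and has volume at least $N^{-K}e^{-\gamma N\dim\hat V}$. By symmetry about $\hat\nu$, at least half of it has $\nu'\in\mathcal B_N$. The left side of (A7) is then at least $e^{-\gamma N\dim V-o(N)}$, which is impossible for large $N$. Hence $\hat\nu\notin\mathcal B_N$ eventually. Letting $\varepsilon\downarrow0$ along a sequence proves the first assertion of (10).

*Step 4: the interpolations.* It follows that w.p.1,
$$\max_{k\le N'}|\hat\omega_i-\omega_i|\,t_k\le e^{-\gamma\eta N+o(N)}.$$
Replacing $\hat\omega_i$ by $\omega_i$ changes (8) by an amount obeying the same bound. After this replacement, (8) is an average of independent terms with bounded variances. Their means differ from $h_i$ by a summable sequence, by (3) and the decay of the transient. This proves (a).

If $\gamma<\gamma^*$, the frequency bound holds for all $i$, and hence for $\hat\nu-\nu$. By (A6), the Gram matrix of the regressors $\cos\omega_it_k$ and $-\sin\omega_it_k$, divided by $N'$, tends to $I/2$. The normalized normal equations for $\check h$ and $h^\circ$ differ by at most $e^{-\gamma\eta N+o(N)}$, and so do their solutions.

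Given the instants, $h^\circ$ is Gaussian. Its bias from the transient is $O(1/N')$, and its covariance is $(2I+o(1))/N'$. This gives the limit law. The assertion on $\hat\theta$ follows from the Lipschitz property. ◇

**Proof of Theorem 3.** Call $\nu$ *good* if there is $c_\nu>0$ with $|a^T\nu|\ge c_\nu|a|^{-d}$ for all nonzero integer $a$. In a bounded region, the set $\{|a^T\nu|<|a|^{-d}\}$ has volume $O(|a|^{-d-1})$, which is summable over $a$. So almost every $\nu$ is good.

There are countably many rational subspaces. By Fubini's theorem, there is thus a null set $\mathcal Z$ such that almost every point of $\nu_0+V^\perp$ is good, whenever $\nu_0\notin\mathcal Z$ and $V$ is a proper rational subspace.

The likelihood ratio of the first $N$ samples is
$$M_N=\int\prod_{k\le N}\frac{p(y_k|\nu't_k,h^{\psi(\nu')})}{p_V(y_k|\nu_0t_k,h)}\,\mu(d\nu').\tag{A9}$$
Fix a good $\nu\in\mathcal S$, and let the data be generated by $(h^{\psi(\nu)},\nu)$. Apply Lemmas 3 and 4 to this pair. The phase shift changes none of the numbers $\mathcal I(W)$. The denominator in (A9) equals $p_{V,k}$, because $\nu-\nu_0$ and $\psi(\nu)$ lie in $V^\perp$.

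*Step 1: exceptional indices.* Call $k$ *exceptional* for $\nu'\in\mathcal S$ if $W_k^k(\nu')\not\subset V$. Then (A2) holds with $q=k$ and some $a\notin V$.

If the partner $b$ were in $V$, we would have $|(a-b)^T\nu|\le k^2e^{-\gamma k}$ with $0<|a-b|\le2k$. This is impossible for large $k$, since $\nu$ is good. So $b\notin V$.

The projection of $\mathbb Z^d$ on the rational subspace $V^\perp$ is discrete, so the projection of $b$ has norm bounded below. Each pair $(a,b)$ therefore confines $\nu'$ to a slab of width at most $Kk^2e^{-\gamma k}$. It follows that, for all $k\ge1$,
$$\operatorname{vol}\{\nu'\in\mathcal S:k\text{ is exceptional}\}\le Kk^{2d+2}e^{-\gamma k}.\tag{A10}$$

*Step 2: a bound on $M_N$.* Put $\varepsilon=(\gamma-\gamma')/4$, and fix $q$ with $Kq^{-2}\le\varepsilon$ in (A4). Partition $\mathcal S$ by the last exceptional index $n\le N$, taking $n=0$ if there is none. Partition each part further by the profile of length $n$, with $V_0=V$.

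Each class obeys both Lemma 4(b) and (A10). Take the geometric mean of these two bounds, with weights $\gamma'/\gamma$ and $1-\gamma'/\gamma$. The $\mu$-measure of the class is then at most
$$K_q(n+1)^{2d+2}e^{-\gamma'\Delta-4\varepsilon n},\qquad\Delta=\sum_{k\le n}(\dim W_k-\dim V).\tag{A11}$$

Set $W_k=V$ for $n<k\le N$. The integrand of (A9) is $XY$, where
$$X=\prod_{k\le N}\frac{p(y_k|\nu't_k,h^{\psi(\nu')})}{p_{W_k,k}},\qquad Y=\prod_{k\le n}\frac{p_{W_k,k}}{p_{V,k}} .$$
Use (A4) with cutoff $q$ for $k\le n$, and with cutoff $k$ for the nonexceptional indices $k>n$. This gives
$$\mathbb EX\le e^{\varepsilon n}\prod_{k>n}(1+Kk^{-2})\le Ke^{\varepsilon n}.\tag{A12}$$

Since $V$ maximizes $g_{\gamma'}$, we have $\mathcal I(W_k)-\mathcal I(V)\le\gamma'(\dim W_k-\dim V)$. By Lemma 4(c), there is a random variable $\Lambda$, finite w.p.1, such that for all $n$ and all profiles,
$$Y\le\Lambda e^{\gamma'\Delta+\varepsilon n}.$$

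Let $Z_N$ be the sum over classes of $e^{\gamma'\Delta+\varepsilon n}\int X\,d\mu$, each integral being taken over its class. Then $M_N\le\Lambda Z_N$. By (A11), (A12) and Lemma 4(a),
$$\sup_N\mathbb EZ_N\le K_q\sum_{n\ge0}(n+1)^{3d+2}e^{-2\varepsilon n}<\infty .$$
Fatou's lemma now gives $\liminf M_N<\infty$ w.p.1.

*Step 3: equivalence.* This conclusion holds for $\mu$-almost every $\nu$, and hence under $\mathsf P$. By Lemma 1(b), $\mathsf P$ has density $M_\infty$ with respect to $\mathsf Q$.

By (A1), the $k$-th factor in (A9) lies between $e^{-K(1+\|y_k\|)}$ and $e^{K(1+\|y_k\|)}$, uniformly in $\nu'$. The event $\{M_N\to0\}$ is therefore unaffected by changing finitely many samples. The samples are independent under $\mathsf Q$, so this event has probability zero or one by Kolmogorov's zero-one law. Since $\int M_\infty\,d\mathsf Q=1$, its probability is zero. The density is thus positive, and the laws are equivalent. ◇

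**Proof of Corollary 2.** If the maps are not the same constant, continuity gives two relatively open sets, each with a choice of map, whose images lie in two balls at positive distance. Let $\mathsf P_1,\mathsf P_2$ be the laws obtained from the uniform measures on these sets. They are equivalent by Theorem 3.

Let $\mathcal E_N$ be the event that the estimate is closer to the first ball than to the second. Consistency and dominated convergence would give $\mathsf P_1(\mathcal E_N)\to1$ and $\mathsf P_2(\mathcal E_N)\to0$. This contradicts equivalence. ◇

**Proof of Theorem 1.** Let $\gamma$ be noncritical and $a_i\in V_\gamma$. By Lemma 2(b), both conditions persist near $h$. Theorem 2(a), with $\mathcal V=\mathcal V_{q_0}$, shows that $h_i$ is estimable. By Lemma 2(c), this covers every $i$ when $\gamma<\gamma^*$.

Next suppose $a_i\notin V$, where $V$ maximizes $g_{\gamma'}$ for some $0<\gamma'<\gamma$. There are arbitrarily small $\psi\in V^\perp$ with $h_i^\psi\ne h_i$. If $h_i$ were estimable, one estimator would be consistent at both $h$ and such an $h^\psi$, for almost every $\nu$. By Fubini's theorem, this would hold almost everywhere on some slice $\mathcal S$ admitted in Theorem 3. The argument for Corollary 2 then gives a contradiction.

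For noncritical $\gamma$, Lemma 2(b) permits $V=V_\gamma$. For any $\gamma>\gamma^*$, take $\gamma'\in(\gamma^*,\gamma)$. Its maximizers are proper subspaces, so each misses some $a_i$. ◇

## Appendix II. One Output and Separate Oscillators

This appendix proves Corollary 1. Here
$$F(\phi,h)=\sum_i|h_i|\cos(\phi_i+\arg h_i).$$
The substitution $\phi_i\mapsto-\phi_i-2\arg h_i$ preserves both $F$ and the uniform measure. It carries $p_V$ to $p_{R_iV}$, where $R_i$ reverses the $i$-th coordinate. Hence $g_\gamma(R_iV)=g_\gamma(V)$.

For noncritical $\gamma$, uniqueness gives $R_iV_\gamma=V_\gamma$ for every $i$. If $v\in V_\gamma$ has $v_i\ne0$, then $v-R_iv$ is a nonzero multiple of the $i$-th basis vector. So $V_\gamma$ is a coordinate subspace.

Let $V^S$ be spanned by the basis vectors with indices outside $S$. Conditioning on those phases only translates the output, and therefore
$$\mathcal I(\mathbb R^m)-\mathcal I(V^S)=J(S).$$
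Maximizing $g_\gamma(V^S)$ is thus the same as minimizing $J(S)-\gamma|S|$. Theorem 1 gives the assertion on nonestimable indices.

By (5), $\gamma^*\le\min_{S\ne\emptyset}J(S)/|S|$. If this inequality were strict, choose a noncritical $\gamma$ between the two sides. Then $V_\gamma$ would be a proper coordinate subspace, although every such subspace has a smaller value of $g_\gamma$ than $\mathbb R^m$. Equality follows.

Finally, the upper bound in (6) holds because the Gaussian law maximizes entropy for a given variance. For the lower bound, note that
$$\operatorname{Ent}(\alpha\cos\phi)=\ln(\pi\alpha)+\mathbb E\ln|\sin\phi|=\ln(\pi\alpha/2).$$
The entropy power inequality [16] states that $e^{2\operatorname{Ent}}$ is superadditive over sums of independent real variables with finite entropies. It gives
$$e^{2J(S)}\ge1+\frac1{2\pi e}\sum_{i\in S}\frac{\pi^2|h_i|^2}4=1+\frac\pi{4e}\operatorname{snr}(S).\qquad\diamond$$

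## References

[1] T. Zhou, "Identification of LFT structured descriptor systems with slow and non-uniform sampling," arXiv:2407.00629, 2024.

[2] T. Zhou and Y. Li, "Parameter recovery from tangential interpolations for systems with an LFT structure," arXiv:2511.06011, 2025.

[3] R. A. González, C. R. Rojas, S. Pan and J. S. Welsh, "Consistent identification of continuous-time systems under multisine input signal excitation," *Automatica*, 2021; arXiv:2005.02662.

[4] C. Huang, G. Feng, H. Zhang and Z. Wang, "System identification based on invariant subspace," *IEEE Trans. Automatic Control*, 2022.

[5] K. M. Svore, M. B. Hastings and M. Freedman, "Faster phase estimation," arXiv:1304.0741, 2013.

[6] E. Price and Z. Song, "A robust sparse Fourier transform in the continuous setting," *Proc. IEEE FOCS*, 2015.

[7] Y. Jin, Y.-H. Kim and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

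[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automatic Control*, 2004.

[9] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "Towards an algebraic network information theory: Simultaneous joint typicality decoding," arXiv:1901.03274, 2019.

[10] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Information Theory*, 2011.

[11] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Information Theory*, 1993.

[12] R. Lyons, R. Pemantle and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Annals of Probability*, 1995.

[13] N. Lev, R. Peled and Y. Peres, "Separating signal from noise," arXiv:1312.6843, 2013.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[15] J. Rissanen, "Modeling by shortest data description," *Automatica*, 1978.

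[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
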